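# The Smallest Achievable Bias for the Normalized Scatter Matrix of Multivariate Generalized Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter matrix of a real centered multivariate generalized Gaussian distribution (MGGD) in dimension $p\ge2$ is commonly normalized to have trace $p$. Simulations have suggested that its maximum likelihood estimator (MLE) is unbiased for a shape parameter $\beta\in(0,1)$. This paper studies the smallest worst-case bias $b_N$ of a positive semidefinite estimator of trace $p$ based on $N$ observations, with $p$ fixed and $\beta$ known. Its main contribution is to prove that, for $\beta\in(0,1)$, this bias is positive for every $N$ and doubly exponentially small:
$$b_N=\exp\big(-N^{\Theta(N)}\big).$$
For $p=2$, the exponent $\Theta(N)$ is $(1+o(1))N$. The upper bounds use only the directions of the observations. For $\beta\ge1$, an exactly unbiased estimator of this kind is constructed from $2p$ observations. Finally, for $\beta\le1$, every affine equivariant estimator of trace $p$, including the MLE, has a bias of order at least $1/N$ at every scatter matrix other than the identity.

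## I. Introduction

MGGDs [2] are elliptical distributions whose tails are controlled by a shape parameter $\beta$. The value $\beta=1$ gives the Gaussian distribution, while the heavier tails obtained for $\beta<1$ are used to model wavelet coefficients of images. For $\beta\in(0,1)$, Pascal, Bombrun, Tourneret and Berthoumieu [1] proved that the MLE of the scatter matrix $\mathbf M$ exists, is unique up to scale, and is the limit of a fixed point (FP) recursion. Convex approaches to MGGD estimation were developed in [3], [4]. The authors of [1] recommend the normalization $\operatorname{Tr}\mathbf M=p$ and report, on the basis of simulations, that the MLE is unbiased. We ask to what extent this property can hold, for the MLE or for any other normalized estimator.

Several earlier results concern the bias of scatter estimators. Tyler's FP estimator [5] is unbiased under a normalization involving the unknown matrix [6]. For the trace normalization, an approximate bias correction of the spatial sign covariance matrix is given in [7], and unbiased estimators serve as a benchmark class in [8]. For smooth functionals of a Gaussian covariance, the iterated bootstrap reduces the bias to higher powers of $1/N$ [9]. These works do not determine how small the bias can be.

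It is also known that unbiasedness can be incompatible with taking values in the parameter set [10], [11]. The impossibility theorems of [11] require a nonsingular distribution at an extreme point of that set or of its closure. Here the extreme points have rank one and correspond to singular distributions. Those theorems therefore do not apply, and their conclusion turns out to be false for $\beta\ge1$.

This paper shows that exact unbiasedness is impossible at all sample sizes precisely in the range $\beta\in(0,1)$ considered in [1]. It then determines the order of the unavoidable bias on the doubly logarithmic scale. To our knowledge, neither the lower bound nor an upper bound of comparable size has appeared before.

Some of the tools have antecedents. Analytic continuation is used as an obstruction to simulation in [12]. Logarithmic estimates like Proposition IV.1 occur in the analytic continuation of group representations [13]. We use the complex parametrization of the Cauchy family [14], and signed kernels between statistical models as in [15]. In [15] the negative part of a kernel is discarded, whereas here it has to be compensated exactly.

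Section II defines the problem and Section III states the results. Section IV derives the first two theorems from four propositions, which are proved in the appendices. Section V compares the optimal bias with that of the MLE, and Section VI concludes.

## II. Problem formulation

### A. Definitions

Let $p\ge2$ and $\boldsymbol\Sigma=m\mathbf M$, where $m>0$ and $\mathbf M$ is real, symmetric and positive definite with $\operatorname{Tr}\mathbf M=p$. The MGGD with shape parameter $\beta>0$ has density
$$
c_{p,\beta}\,(\det\boldsymbol\Sigma)^{-1/2}\exp\Big(-\tfrac12(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x)^\beta\Big),\qquad \mathbf x\in\mathbb R^p. \tag{1}
$$
We observe independent vectors $\mathbf x_1,\dots,\mathbf x_N$ with this density.

### B. Stochastic representation

By [2],
$$
\mathbf x\overset d=\tau\,\boldsymbol\Sigma^{1/2}\mathbf u, \tag{2}
$$
where $\mathbf u$ is uniform on the unit sphere and $\tau^{2\beta}$ is an independent gamma variable with shape $p/(2\beta)$ and scale $2$. The law of the direction $\mathbf x/\|\mathbf x\|$ depends only on $\mathbf M$.

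### C. Worst-case bias

Let $\mathcal S_p$ be the set of real symmetric positive semidefinite matrices of trace $p$. A *normalized estimator* is a measurable function $\mathbf T$ of the observations with values in $\mathcal S_p$. With $\|\cdot\|$ the Frobenius norm, define
$$
b_N=b_N(p,\beta)=\inf_{\mathbf T}\ \sup_{\mathbf M,m}\ \|\mathbb E\,\mathbf T-\mathbf M\|,
$$
where the infimum is over all normalized estimators.

**Remark II.1.** The estimator may depend on $\beta$. Allowing randomization does not change $b_N$: since $\mathcal S_p$ is convex, the auxiliary randomness can be averaged out.

## III. Statements of the main results

### A. Notations

For $\beta\in(0,1)$, put
$$
A=\frac{2p}{\pi}\,\big(\cos(\beta\pi/2)\big)^{-p/(2\beta)}.
$$
A normalized estimator is *affine equivariant* if replacing each $\mathbf x_i$ by $\mathbf B\mathbf x_i$, with $\mathbf B$ invertible, almost surely replaces $\mathbf T$ by $p\,\mathbf B\mathbf T\mathbf B^T/\operatorname{Tr}(\mathbf B\mathbf T\mathbf B^T)$.

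A function of the parameter has *cost at most $B$* if it is the expectation of a complex statistic whose modulus never exceeds $B$. Bounds on costs add under sums and integrals, for which the same observations can be reused. They multiply under products, for which disjoint groups of observations are used.

### B. Contributions

**Theorem III.1.** *Let $p\ge2$ and $\beta\in(0,1)$. Then $b_N>0$ for every $N$. There is $c=c(p)>0$ such that, for all sufficiently large $N$,*
$$
\exp\big(-(3AN\ln N)^N\big)\le b_N\le\exp\big(-N^{cN}\big). \tag{3}
$$
*For $p=2$ and all sufficiently large $N$,*
$$
b_N\le\exp\big(-(N\ln N/200)^N\big). \tag{4}
$$
*Both upper bounds are achieved by estimators that use only the directions $\mathbf x_i/\|\mathbf x_i\|$ and do not depend on $\beta$.*

Thus $\ln\ln(1/b_N)$ has order $N\ln N$ in every fixed dimension, and is asymptotic to $N\ln N$ for $p=2$. The upper bounds hold simultaneously for all laws of the form (2) with $\tau>0$ independent of $\mathbf u$.

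**Theorem III.2.** *Let $p\ge2$.*

*(i) If $\beta\ge1$ and $N\ge2p$, some normalized estimator is unbiased for all $(\mathbf M,m)$.*

*(ii) If $\beta\in(0,1)$, then for every $N$ no bounded estimator of $\mathbf M$ is unbiased on a nonempty relatively open set of positive definite matrices of trace $p$, even when $m$ is known.*

**Theorem III.3.** *Let $\beta\in(0,1]$. Every affine equivariant normalized estimator satisfies*
$$
\operatorname{Tr}\big[\mathbf M^{-1}(\mathbb E\,\mathbf T-\mathbf M)\big]\ge\frac{2\,\|\mathbf M-\mathbf I_p\|^2}{(Np+4)\,\lambda_{\max}(\mathbf M)}. \tag{5}
$$

Theorem III.3 is a consequence of the information inequality, included for comparison. It is proved in Appendix E.

## IV. Proof outline

### A. Proof of Theorem III.1

The lower bound rests on the slow growth of expectations at complex values of the parameter.

**Proposition IV.1.** *Let $\beta\in(0,1)$, and let $S$ be a statistic of $N$ observations with $|S|\le1$. As a function of $\mathbf K=\boldsymbol\Sigma^{-1}$, $\mathbb ES$ extends holomorphically to the complex symmetric matrices with positive definite real part. At*
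$$
\mathbf K=\operatorname{diag}(k_1e^{i\alpha},k_2e^{-i\alpha},k_3,\dots,k_p),\qquad k_j>0,\quad|\alpha|<\pi/2,
$$
*its modulus is at most $[A(1+\ln(1/\cos\alpha))]^N$.*

*Proof.* See Appendix A. ∎

Let $\mathbf T$ be normalized, with worst-case bias $b$. Choose $\varepsilon\in(0,1/2]$ such that
$$
\big[A(1+\ln(\pi/\varepsilon))\big]^N\le\frac1{4\varepsilon}. \tag{6}
$$
For each $N$, every sufficiently small $\varepsilon$ qualifies. For $\eta>0$, let $\Phi(t)$ be the expectation of $(T_{11}-T_{22})/p$ at $\boldsymbol\Sigma=\operatorname{diag}(e^t,e^{-t},\eta,\dots,\eta)$. Set $G=\Phi-\tanh$. On the real axis, $|G|\le b+p\eta$.

In the strip $0\le\operatorname{Im}t\le(\pi-\varepsilon)/2$, we have $\cos(\operatorname{Im}t)\ge\varepsilon/\pi$. Hence $|\Phi|\le1/(4\varepsilon)$ by Proposition IV.1 and (6). Since $|\tanh t|\le1/\cos(\operatorname{Im}t)$, we get $|G|\le4/\varepsilon$ there. At $t_0=i(\pi/2-\varepsilon)$,
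$$
|G(t_0)|\ge\cot\varepsilon-\frac1{4\varepsilon}\ge\frac1{2\varepsilon}.
$$
Hadamard's three lines theorem gives
$$
\frac1{2\varepsilon}\le(b+p\eta)^{\varepsilon/(\pi-\varepsilon)}\,\frac4\varepsilon .
$$
Letting $\eta\to0$ yields $b\ge8^{-\pi/\varepsilon}\ge e^{-7/\varepsilon}$, so $b_N>0$. For $1/\varepsilon=(2AN\ln N)^N$, we have $1+\ln(\pi/\varepsilon)\sim N\ln N$. Thus (6) holds for large $N$, and the lower bound in (3) follows.

The upper bound combines an exact Gaussian estimator with a very accurate way of producing its input.

**Proposition IV.2.** *There is a measurable map $\mathbf T_G:\mathbb R^{p\times2p}\to\mathcal S_p$, invariant under multiplication by positive scalars, whose expectation is $\mathbf M$ when the columns are independent $\mathcal N(\mathbf 0,m\mathbf M)$ vectors.*

*Proof.* See Appendix B. ∎

**Proposition IV.3.** *Fix $p,n\ge2$, and let $\mathbf G$ have $n$ independent $\mathcal N(\mathbf 0,\mathbf M)$ columns. There is $c=c(p,n)>0$ such that, for large $N$, some randomized function of the $N$ directions has a law within total variation distance $\exp(-N^{cN})$ of that of $\mathbf G/\|\mathbf G\|$, simultaneously for all $\mathbf M$.*

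*Proof.* See Appendix C. ∎

Take $n=2p$ and apply $\mathbf T_G$ to this function. The bias is at most $2p\exp(-N^{cN})$, which proves (3) after decreasing $c$. Inequality (4) requires a separate construction.

**Proposition IV.4.** *For $p=2$ and large $N$, some normalized estimator depending only on the directions has worst-case bias at most the right-hand side of (4).*

*Proof.* See Appendix D. ∎

### B. Proof of Theorem III.2

For $\beta=1$, part (i) is Proposition IV.2. For $\beta>1$, we reverse the stable mixing argument of [16]. A positive stable variable $W$ of index $1/\beta$ satisfies $\mathbb Ee^{-Wy^\beta}=e^{-y}$ for $y\ge0$. Taking $y=\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x/2$ expresses $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ as a scale mixture of (1), with a mixing law that does not depend on $\boldsymbol\Sigma$. Multiplying the observations by independent random scalars of known law therefore makes them Gaussian. Proposition IV.2 and Remark II.1 then apply.

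For part (ii), suppose that a bounded $\mathbf T$ is unbiased on such an open set. By analyticity, it is unbiased for every $\mathbf M$ at the given $m$. Along $\mathbf M=\operatorname{diag}(1+z,1-z,1,\dots,1)$, the identity $\mathbb ET_{11}=1+z$ extends to $|\operatorname{Re}z|<1$. At $z=iy$, Proposition IV.1 applies with $1/\cos\alpha=\sqrt{1+y^2}$. It gives $|1+iy|=O((\ln y)^N)$ as $y\to\infty$, a contradiction. ∎

**Remark IV.1.** For $p=2$, this path is a rotation of the path of correlation matrices. Hence the correlation coefficient has no bounded unbiased estimator when $\beta<1$, in contrast with the Gaussian case [17].

## V. Comparison with the MLE

By the uniqueness proved in [1], the normalized MLE is affine equivariant. So are the normalized sample covariance matrix and Tyler's estimator. Equivariance is preserved when $\beta$ is estimated by a rule invariant under linear changes of coordinates. By (5), all these estimators are biased at every $\mathbf M\ne\mathbf I_p$.

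The synthetic experiments of [1] use $p=3$ and $M_{jk}=0.8^{|j-k|}$. Then $\|\mathbf M-\mathbf I_3\|^2=3.3792$, $\lambda_{\max}(\mathbf M)\le2.6$ and $\|\mathbf M^{-1}\|\le7.48$. By (5) and the Cauchy–Schwarz inequality,
$$
\|\mathbb E\,\mathbf T-\mathbf M\|\ge\frac1{9N+12}.
$$
The unbiasedness reported in [1] can therefore hold only asymptotically.

A much smaller bias is compatible with consistency. Average the estimator of Theorem III.1 over disjoint blocks of size $\lceil\ln N\rceil$. For fixed $p$ and large $N$, the result is normalized, has mean square error $O(\ln N/N)$, and has bias at most $\exp(-N^{c\ln\ln N})$.

## VI. Conclusion

For real centered MGGDs with known shape, a normalized unbiased estimator of the scatter matrix exists at some sample size if and only if $\beta\ge1$. For $\beta<1$ and fixed dimension, the smallest worst-case bias is $\exp(-N^{\Theta(N)})$, whereas that of the MLE is at least of order $1/N$. The constructions involve large constants and are not intended as practical algorithms. It remains open whether $\ln\ln(1/b_N)\sim N\ln N$ for $p\ge3$.

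## Appendix A. Proof of Proposition IV.1

The domain is convex and $\det\mathbf K$ does not vanish on it, so $(\det\mathbf K)^{1/2}$ has a holomorphic branch. For $\mathbf x\ne\mathbf 0$, the number $Q(\mathbf x)=\mathbf x^T\mathbf K\mathbf x$ has positive real part. Therefore
$$
\operatorname{Re}(Q^\beta)\ge\cos(\beta\pi/2)\,|Q|^\beta .
$$
The continuation of (1) is thus locally dominated by an integrable function, which proves holomorphy.

It remains to bound the $L^1$ norm of the continued density of one observation. Rescaling the coordinates reduces to $k_j=1$. Let $\omega_p$ be the volume of the unit ball of $\mathbb R^p$. Since $|Q|$ is homogeneous of degree two, polar integration bounds the norm by
$$
\big(\cos(\beta\pi/2)\big)^{-p/(2\beta)}\,\operatorname{Vol}\{|Q|\le1\}/\omega_p .
$$
With $\mathbf x'=(x_3,\dots,x_p)$,
$$
Q=(x_1^2+x_2^2)\cos\alpha+\|\mathbf x'\|^2+i(x_1^2-x_2^2)\sin\alpha .
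$$
So $|Q|$ is at least each of $\|\mathbf x'\|^2$, $(x_1^2+x_2^2)\cos\alpha$ and $|x_1^2-x_2^2|$. Put $y_\pm=(x_1\pm x_2)/\sqrt2$. If $|Q|\le1$, then
$$
\|\mathbf x'\|\le1,\qquad|y_+y_-|\le1,\qquad|y_\pm|\le(\cos\alpha)^{-1/2}.
$$
This set has volume $4\omega_{p-2}(1+\ln(1/\cos\alpha))$. Since $\omega_{p-2}/\omega_p=p/(2\pi)$, the norm is at most $A(1+\ln(1/\cos\alpha))$. Taking the product over the $N$ observations ends the proof. ∎

## Appendix B. Proof of Proposition IV.2

Split the data into two square blocks and set $\mathbf Z=\mathbf X_1+i\mathbf X_2$. This matrix is circular Gaussian, with
$$
\mathbb E\big[\mathbf Z\,\overline{\operatorname{Tr}\mathbf Z}\big]=2\boldsymbol\Sigma,\qquad\mathbb E|\operatorname{Tr}\mathbf Z|^2=2\operatorname{Tr}\boldsymbol\Sigma .
$$
Hence $\mathbf Z-(\operatorname{Tr}\mathbf Z)\mathbf M/p$ is centered and independent of $\operatorname{Tr}\mathbf Z$. The reciprocal of a circular Gaussian scalar is integrable. It follows that $\mathbf Z/\operatorname{Tr}\mathbf Z$ is integrable, with mean $\mathbf M/p$.

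For unitary $\mathbf U$, the matrix $\mathbf Z\mathbf U$ has the law of $\mathbf Z$. By Fubini's theorem, the Haar average
$$
\mathbf R(\mathbf Z)=\int\frac{\mathbf Z\mathbf U}{\operatorname{Tr}(\mathbf Z\mathbf U)}\,d\mathbf U
$$
converges absolutely for almost every $\mathbf Z$. It has trace $1$ and mean $\mathbf M/p$.

Take such a $\mathbf Z$, invertible, with singular value decomposition $\mathbf P\mathbf S\mathbf Q^*$ and singular values $s_j$. Haar invariance gives $\mathbf R(\mathbf Z)=\mathbf P\mathbf R(\mathbf S)\mathbf P^*$. Conjugating $\mathbf U$ by diagonal unitary matrices shows that $\mathbf R(\mathbf S)$ is diagonal.

Now multiply column $j$ of $\mathbf U$ by a uniform phase. The average of $ae^{i\phi}/(ae^{i\phi}+b)$ over $\phi$ is $1$ if $|a|>|b|$ and $0$ if $|a|<|b|$. The case of equality has probability zero, by absolute convergence. Thus
$$
R_{jj}(\mathbf S)=\mathbb P\Big(|s_jU_{jj}|>\Big|\sum_{k\ne j}s_kU_{kk}\Big|\Big)\ge0 .
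$$
So $\mathbf R(\mathbf Z)$ is Hermitian positive semidefinite. Set $\mathbf T_G=p\operatorname{Re}\mathbf R(\mathbf Z)$. On the exceptional null set, which is scale invariant, set $\mathbf T_G=\mathbf I_p$. ∎

## Appendix C. Proof of Proposition IV.3

We reduce the problem to a location model, solve it with a signed kernel, and then make the kernel nonnegative. Constants $C$ depend only on $p$ and $n$.

### 1) Reduction to a location model

Let $V=\mathbb R^n/\mathbb R(1,\dots,1)$, with norm $\|v\|_o=\max_jv_j-\min_jv_j$. Unless stated otherwise, we use the representative with $v_n=0$. If $\gamma_1,\dots,\gamma_n$ are independent gamma variables with shape $a$ and scale $1$, the class of $(\ln\gamma_j)_j$ has density
$$
q_a(v)\propto\prod_{j=1}^n\Big(\frac{e^{v_j}}{\sum_ke^{v_k}}\Big)^a .
$$
The product is at most $e^{-a\|v\|_o}$. From now on, $a=p/2$.

For $j\le n$, put $\mathbf w_j=\mathbf x_j/\|\mathbf x_j\|$ and $\theta_j=-\ln(\mathbf w_j^T\mathbf M^{-1}\mathbf w_j)$. By (2), the vectors $\sqrt{2\gamma_j}\,e^{\theta_j/2}\mathbf w_j$ are independent $\mathcal N(\mathbf 0,\mathbf M)$.

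Condition on the $\mathbf w_j$, which are almost surely pairwise non-collinear, and regard $\theta$ as an element of $V$. It suffices to draw $v$ with density close to $q_a(v-\theta)$. We then return the matrix with columns $e^{v_j/2}\mathbf w_j$, divided by its norm.

Call $Y$ a *measurement of $t$* if $Y-t$ has density
$$
s(y)=\frac1{2\pi\cosh(y/2)} .
$$
This is the density of $\ln W_0^2$ for a standard Cauchy variable $W_0$. Its characteristic function is $1/\cosh(\pi\lambda)$.

**Lemma C.1.** *For $j\ne k$, a measurement of $\theta_j-\theta_k$ can be generated from $2(p-1)$ new directions.*

*Proof.* By (2), the line orthogonal to $p-1$ new directions has the law of the line spanned by $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf M^{-1})$. The observable ratio $W=\boldsymbol\xi^T\mathbf w_k/\boldsymbol\xi^T\mathbf w_j$ is therefore Cauchy. Write its location and scale as $\operatorname{Re}z$ and $\operatorname{Im}z$. Then $|z|^2$ is the ratio of the two Gaussian variances, namely $e^{\theta_j-\theta_k}$.

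With an independent copy $W'$ and an independent standard Cauchy variable $W_0$, set
$$
Y=\ln|WW'|+\mathbf 1\{WW'>0\}\ln W_0^2 .
$$
Let $P_\pm=\mathbb E[|W|^{i\lambda}\mathbf 1\{\pm W>0\}]$. The Poisson formula in the upper and lower half-planes gives
$$
P_++e^{-\pi\lambda}P_-=z^{i\lambda},\qquad P_++e^{\pi\lambda}P_-=\bar z^{\,i\lambda}.
$$
Multiplying these identities, we obtain
$$
\mathbb Ee^{i\lambda Y}=\frac{P_+^2+P_-^2}{\cosh\pi\lambda}+2P_+P_-=\frac{|z|^{2i\lambda}}{\cosh\pi\lambda}.\qquad∎
$$

### 2) Estimation of high frequencies

With one measurement, $e^{i\lambda t}$ has cost at most $\cosh\pi\lambda$. Further measurements gain any fixed power of $\lambda$ over a very long range.

**Lemma C.2.** *Fix $D>0$. For all large integers $K$ and all real $\lambda$ with $|\lambda|\le K^{K/(2D)}$, the function $e^{i\lambda t}$ has cost at most $C_D(1+|\lambda|)^{-D}e^{\pi|\lambda|}$ with $K+1$ measurements of $t$. The constant $C_D$ does not depend on $K$.*

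*Proof.* By conjugation and the one-measurement bound, we may assume $\lambda\ge\lambda_0(D)$, with $\lambda_0(D)$ large.

If $G$ is bounded and holomorphic in $|\operatorname{Im}t|<\pi$, the Poisson formula for this strip states that, for real $t$,
$$
G(t)=\mathbb E\,\widetilde G(Y),\qquad\widetilde G(y)=\tfrac12\big[G(y+i\pi)+G(y-i\pi)\big]. \tag{7}
$$
Let $\chi(y)=(1+\mathbf 1\{y>0\})/2$. Then
$$
h(t):=\mathbb E\chi(Y)=\tfrac12+\tfrac1\pi\arctan e^{t/2}.
$$
This function is holomorphic in the strip, where $\operatorname{Re}h\ge1/2$. For real $x$ with $0<|x|\le\lambda^{-1/4}$,
$$
|h(x-i\pi)|\ge|\operatorname{Im}h(x-i\pi)|=\frac{\ln|\coth(x/4)|}{2\pi}\ge\frac{\ln\lambda}{8\pi}. \tag{8}
$$

Put $b=\lambda/(4\pi)$ and $g(t)=\sqrt{b/\pi}\,e^{i\lambda t-b(t+i\pi)^2}$. Then $\int e^{i\lambda u}g(t-u)\,du=e^{i\lambda t}$. Write $t+i\pi=x+iy$ with $0\le y\le2\pi$. Since $\lambda y\ge2by^2$,
$$
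|g(t)|\le\sqrt{b/\pi}\;e^{\pi\lambda-b(x^2+y^2)}. \tag{9}
$$
Apply (7) to $G=g/h^k$. With independent measurements $Y_0,\dots,Y_k$, the statistic
$$
\int e^{i\lambda u}\,\widetilde G(Y_0-u)\prod_{l=1}^k\chi(Y_l-u)\,du
$$
has mean $e^{i\lambda t}$ and modulus at most $\|\widetilde G\|_1$. On the two boundary lines, use (8) where $|t+i\pi|\le\lambda^{-1/4}$, and $|h|\ge1/2$ elsewhere. With (9), this gives
$$
\|\widetilde G\|_1\le e^{\pi\lambda}\Big[\Big(\frac{8\pi}{\ln\lambda}\Big)^k+2^{k+1}e^{-\sqrt\lambda/(8\pi)}\Big].
$$
For $k=\lceil\frac32D\ln\lambda/\ln\ln\lambda\rceil$ and $\lambda\ge\lambda_0(D)$, both terms in brackets are at most $\lambda^{-D}$. Finally, $k\le K$ when $\lambda\le K^{K/(2D)}$ and $\ln K\ge2D$. ∎

### 3) A signed kernel

Fix
$$
r=2np+1,\qquad a'=a+nr,\qquad D=n(a'+r)+n,
$$
and put $\Lambda=K^{K/(2D)}$. For each $j<n$, take $r$ measurements $Y_{j1},\dots,Y_{jr}$ of $\theta_j=\theta_j-\theta_n$, and let $Z_j$ be their median. Let $U$ be the random uniform density on $Z+[-1,1]^{n-1}$.

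**Lemma C.3.** *For large $K$, with $K+1$ further measurements for each ordered pair of distinct indices, one can construct a real random function $\kappa$ on $V$ such that*
$$
|\kappa|\le BU,\qquad\mathbb E\kappa(v)=(q_{a'}+\Delta)(v-\theta),\qquad\|\Delta\|_1\le Ce^{-\Lambda}.
$$
*The constant $B$ does not depend on $K$.*

*Proof.* Let $H(t)=\int_{-1}^1s(t-y)\,dy$, the probability that a measurement of $t$ lies in $[-1,1]$. For $|y|<\pi$, we have $\operatorname{Re}s(x+iy)\ge\cos(y/2)s(x)$. Hence $|H(x+iy)|\ge C^{-1}\cos(y/2)e^{-|x|/2}$.

For $x,y\in V$ with $\|y\|_o<\pi$, we also have
$$
\Big|\sum_je^{-x_j-iy_j}\Big|\ge\cos(\|y\|_o/2)\sum_je^{-x_j}.
$$
So $f(\theta)=q_{a'}(-\theta)/\prod_{j<n}H(\theta_j)^r$ is holomorphic in this tube. Since $a'-nr/2\ge1$,
$$
|f(x+iy)|\le C\big(\cos(\|y\|_o/2)\big)^{-(D-n)}e^{-\|x\|_o}.
$$

Write $f(\theta)=\int\widehat f(\lambda)e^{i\lambda\cdot\theta}d\lambda$, where $\lambda$ ranges over the hyperplane $\sum_j\lambda_j=0$. Put $|\lambda|_+=\sum_j\lambda_j^+$. In the integral defining $\widehat f$, shift the contour to the class of $y_j=-(\pi-\varepsilon)\mathbf 1\{\lambda_j>0\}$, with $\varepsilon=1/(1+|\lambda|_+)$. This yields
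$$
|\widehat f(\lambda)|\le C(1+|\lambda|_+)^{D-n}e^{-\pi|\lambda|_+}. \tag{10}
$$

For $\lambda\ne0$, set $\lambda_{jk}=\lambda_j^+\lambda_k^-/|\lambda|_+\ge0$. Then
$$
\lambda\cdot\theta=\sum_{j\ne k}\lambda_{jk}(\theta_j-\theta_k),\qquad\sum_{j\ne k}\lambda_{jk}=|\lambda|_+,
$$
and $\prod(1+\lambda_{jk})\ge1+|\lambda|_+$. Apply Lemma C.2 to each pair. For $|\lambda|_+\le\Lambda$, the function $e^{i\lambda\cdot\theta}$ has cost at most $C(1+|\lambda|_+)^{-D}e^{\pi|\lambda|_+}$.

Let $f_\Lambda$ be the Fourier integral restricted to $|\lambda|_+\le\Lambda$, a real function. By (10), $\|f-f_\Lambda\|_\infty\le Ce^{-\Lambda}$. Its cost is at most $C\int(1+|\lambda|_+)^{-n}d\lambda$, which is finite because the hyperplane has dimension $n-1$.

Take a real statistic realizing this bound. Let $S(v)$ be its value after subtracting $v_j-v_k$ from each measurement of $\theta_j-\theta_k$, so that $\mathbb ES(v)=f_\Lambda(\theta-v)$. Define
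$$
\kappa(v)=S(v)\prod_{j<n}\prod_{l\le r}\mathbf 1\{|Y_{jl}-v_j|\le1\}.
$$
This function is uniformly bounded and vanishes outside $Z+[-1,1]^{n-1}$. Its mean has the stated form, with $\Delta(v)=(f_\Lambda-f)(-v)\prod_{j<n}H(v_j)^r$. ∎

### 4) End of the proof

Let $\nu$ be the density on $V$ of the logarithms of $n$ independent beta variables with parameters $(a,nr)$. The beta–gamma identity gives $q_a=q_{a'}*\nu$. For the representative with $\max_jv_j=0$,
$$
\nu(v)=Ce^{a\sum_jv_j}\int_0^1u^{na-1}\prod_j(1-ue^{v_j})^{nr-1}\,du .
$$
The integral is a polynomial in $(e^{v_j})_j$ that is positive on $[0,1]^n$. Translation by $y$ changes each coordinate of this representative by at most $\|y\|_o$. Thus $\ln\nu$ is Lipschitz, and
$$
C^{-1}e^{-na\|y\|_o}\le\frac{\nu(v-y)}{\nu(v)}\le Ce^{na\|y\|_o}. \tag{11}
$$
We use three consequences.

- Integrating the left inequality against $q_{a'}$ gives $\nu\le C_1q_a$.
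- Write $\mathbb EU(v)=\psi(v-\theta)$. The medians satisfy $\mathbb P(|Z_j-\theta_j|>x)\le Ce^{-rx/4}$, and $r/4>na$. Since $\|y\|_o\le\sum_{j<n}|y_j|$, (11) gives $\psi*\nu\le C_2\nu$.
- Let $Z'_j$ be the mean of $r'$ new measurements of $\theta_j$, and let $\mu$ be the law of $Z'-\theta$. Its coordinates have moment generating function $(\cos(\pi x/r'))^{-r'}$, which tends to $1$ for each $x$. By (11), the Lipschitz property and uniform integrability, $|\nu-\mu*\nu|\le\eta\nu$, where $\eta\to0$ as $r'\to\infty$.

Put
$$
\delta=1/C_2,\qquad\rho=\nu-\delta\,\psi*\nu,\qquad\varphi=\rho-\mu*\rho .
$$
Then $\rho\ge0$, $\int\rho=1-\delta$ and $\int\varphi=0$. Moreover,
$$
|\varphi|\le\eta\nu+\delta\eta\,\psi*\nu\le2\eta C_1q_a .
$$
Fix $r'$ so that $2\eta C_1B\le\delta$. This choice does not depend on $K$. Consider the observable function
$$
\Pi(v)=(q_{a'}*\rho)(v-Z')+\delta\,(U*q_a)(v)+(\kappa*\varphi)(v).
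$$
The first term is nonnegative, and the second dominates the modulus of the third. Their integrals are $1-\delta$, $\delta$ and $0$. So $\Pi$ is a probability density for every value of the data.

Draw $v$ from $\Pi$. The density of $v-\theta$ is
$$
\mu*q_{a'}*\rho+\delta\,\psi*q_a+(q_{a'}+\Delta)*\varphi
=q_{a'}*\rho+\delta\,\psi*q_a+\Delta*\varphi
=q_a+\Delta*\varphi .
$$
The total variation error is therefore at most $Ce^{-\Lambda}$, uniformly in $\theta$. The number of directions used is
$$
n+2(p-1)\big[n(n-1)(K+1)+(n-1)(r+r')\big].
$$
We can thus take $K$ proportional to $N$. Since $\Lambda=K^{K/(2D)}$, the proposition follows. ∎

## Appendix D. Proof of Proposition IV.4

Identify $\mathcal S_2$ with the closed unit disk through $f=(M_{11}-1)+iM_{12}$. This divides distances by $\sqrt2$. Let $u_l=e^{2i\phi_l}$, where $\phi_l$ is the polar angle of $\mathbf x_l$. Its density is proportional to $1/(1-\operatorname{Re}(\bar fu))$. This is the Poisson kernel at the point $z$ of the open disk determined by
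$$
f=\frac z{1-\sigma},\qquad\sigma=\sigma(z)=\frac{1-|z|^2}2\in(0,1/2].
$$
For $G$ bounded and holomorphic on the bidisk, it follows that
$$
\mathbb E\,G(u_1,\bar u_2)=G(z,\bar z). \tag{12}
$$
In particular, a power series in $(z,\bar z)$ has cost at most the sum of the moduli of its coefficients, with two observations.

**Lemma D.1.** *For all sufficiently large $j$ and all $k\ge0$, the function $\sigma^j$ has cost at most $(16\pi/\ln j)^k+2^ke^{-\sqrt j/20}$ with $k+2$ observations.*

*Proof.* In $((1-zw)/2)^j$, the terms of degree less than $j/4$ in $zw$ have coefficients of total modulus at most $e^{-j/8}$, by Hoeffding's inequality. Estimate them by (12), and let $P(zw)$ be the remaining polynomial. Then $|P|\le1$ on the closed disk.

Let $d=\lfloor j/4\rfloor$ and $g(z)=\binom{2d}d^{-1}(2+z+z^{-1})^d$. Its constant term is $1$, and on the unit circle
$$
0\le g(z)\le(2d+1)(1-|1-z|^2/4)^d .
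$$
The product $P(zw)g(z)$ is a polynomial. Put $\chi(u)=(1+\mathbf 1\{\operatorname{Im}u>0\})/2$ and
$$
h(z,w)=\frac34+\frac1{4\pi i}\Big(\ln\frac{1+z}{1-z}-\ln\frac{1+w}{1-w}\Big).
$$
Then $\mathbb E\chi(u)=h(z,\bar z)$, and $\operatorname{Re}h\ge1/2$ on the bidisk. Apply (12) to $G(z,w)=P(zw)g(z)/h(z,w)^k$. The statistic
$$
\frac1{2\pi}\int_0^{2\pi}G(e^{-i\phi}u_1,e^{i\phi}\bar u_2)\prod_{l=3}^{k+2}\chi(e^{-i\phi}u_l)\,d\phi
$$
has mean $P(|z|^2)$.

To bound it, let $\delta=j^{-1/4}$ and consider three cases on the torus.

- If $|1+zw|>\delta$, then $|P(zw)|\le(1-\delta^2/4)^{j/2}+e^{-j/8}$.
- If $|1-z|>\delta$, then $g(z)\le(2d+1)(1-\delta^2/4)^d$.
- Otherwise $|1-z|\le\delta$ and $|1+w|\le2\delta$, so $|\operatorname{Im}h|\ge\ln(1/\delta)/(4\pi)=\ln j/(16\pi)$.

In the first two cases, use $|h|^{-k}\le2^k$. Since $g$ has mean $1$ on the circle, the bound follows. ∎

Let $\hat z$ be Tyler's estimator from $n\ge3$ observations, expressed in the parameter $z$. It is almost surely the unique solution in the open disk of
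$$
\sum_{l=1}^n\frac{u_l-\hat z}{1-\bar{\hat z}u_l}=0,
$$
and it is consistent and equivariant under automorphisms of the disk [5], [14], [18].

**Lemma D.2.** *For each fixed $j\ge0$, the function $(z\sigma^j-\mathbb E[\hat z\,\sigma(\hat z)^j])/\sigma^2$ has, with two observations, a cost tending to $0$ as $n\to\infty$.*

*Proof.* By equivariance, $\hat z$ has the law of $(z+\zeta)/(1+\bar z\zeta)$, where $\zeta$ is the estimator computed from uniform points. The law of $\zeta$ is rotation invariant, and $\zeta\to0$ in probability.

Suppose that $|\zeta|\ge1-\delta$ with $\delta<1/40$, and rotate so that $\zeta>0$. If $|1-u|\ge5\delta$, then
$$
\Big|\frac{u-\zeta}{1-\zeta u}+1\Big|=\frac{|1+u|(1-\zeta)}{|1-\zeta u|}\le\frac12 .
$$
The estimating equation thus forces at least $n/3$ points to lie within $10\delta$ of one another. This event has probability at most $2^n(5\delta)^{n/3-1}=8(40\delta)^{n/3-1}$. By uniform integrability, for every fixed $q$,
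$$
\mathbb E\big[|\zeta|(1-|\zeta|)^{-q}\big]\to0. \tag{13}
$$

With $t=|\zeta|^2$,
$$
\hat z\,\sigma(\hat z)^j=\sigma^j\cdot\frac{(1-t)^j(z+\zeta)}{(1+\bar z\zeta)^{j+1}(1+z\bar\zeta)^j}.
$$
The fraction differs from $z$ by a power series in $(z,\bar z)$ whose coefficients have total modulus at most $C_j|\zeta|(1-|\zeta|)^{-2j-1}$. With (13), this settles $j\ge2$.

For $j=0$, averaging over the phase of $\zeta$ gives exactly $z$. For $j=1$, it gives $z\sigma(1-t)^2/(1-t|z|^2)^2$. The function in the statement is then
$$
\mathbb E\,\frac{2zt\,(2-t-t|z|^2)}{(1-t|z|^2)^2},
$$
whose cost is at most $\mathbb E[4t/(1-t)^2]\to0$. ∎

*End of the proof.* For a large integer $K$, set $\Lambda=\lfloor(K\ln K/(32\pi))^K\rfloor$. We first show that, for some $L$ independent of $K$, the costs of $\sigma^{L-2},\dots,\sigma^\Lambda$ with $K+2$ observations sum to at most $1/8$.

Use Lemma D.1 with $k=\min(K,\lfloor j^{1/4}\rfloor)$. All the second terms, and the first terms with $j<K^4$, are dominated by a convergent series independent of $K$. Choose $L$ so that its tail is at most $1/16$.

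For $K^4\le j\le\Lambda$, the logarithm of $j(16\pi/\ln j)^K$ is convex in $\ln j$. For large $K$, this quantity is at most $2^{-K}$ at both endpoints, because $\ln\Lambda\ge K\ln K$. The remaining terms therefore sum to at most $2^{-K}(1+\ln\Lambda)\le1/16$.

Now expand
$$
\frac1{(1-\sigma)(1-\sigma^2/2)}=\sum_{j\ge0}a_j\sigma^j,\qquad1\le a_j\le2,
$$
and put $Q(z)=z\sum_{j<L}a_j\sigma^j$. Since $|f|^2=1-\sigma^2/(1-\sigma)^2$, we have $|f|\le1-\sigma^2/2$, and so $|Q|\le1$. By Lemma D.2, fix $n$ such that $(Q(z)-\mathbb EQ(\hat z))/\sigma^2$ has cost at most $1/4$. Both $z$ and $1-\sigma^2/2$ have cost at most $1$. Hence
$$
\Psi=2\Big(1-\frac{\sigma^2}2\Big)\Big[\frac{Q(z)-\mathbb EQ(\hat z)}{\sigma^2}+z\sum_{j=L}^\Lambda a_j\sigma^{j-2}\Big]
$$
is the mean of a statistic $\widehat\Psi$ of $K+O(1)$ observations with $|\widehat\Psi|\le1$.

The statistic $B=|u_1-u_2|^2|u_3-u_4|^2/32$ lies in $[0,1/2]$ and has mean $\sigma^2/2$. Compute $B$, $\hat z$ and $\widehat\Psi$ from disjoint groups of observations, and set
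$$
T=(1-B)\,Q(\hat z)+B\,\widehat\Psi .
$$
Then $|T|\le1$, so $T$ defines a normalized estimator. Its mean is $(1-\sigma^2/2)\,z\sum_{j\le\Lambda}a_j\sigma^j$, which differs from $f$ by at most $2^{1-\Lambda}$. We can take $K=N-O(1)$. Since $32\pi<200$, this proves (4). ∎

## Appendix E. Proof of Theorem III.3

Let $\mathbf R$ have the law of $\mathbf T/p$ at $\boldsymbol\Sigma=\mathbf I_p$. This law is invariant under orthogonal conjugation, so $\mathbb E\mathbf R=\mathbf I_p/p$. The variable $w=\operatorname{Tr}(\mathbf M\mathbf R)$ has mean $1$ and lies in $(0,\lambda_{\max}(\mathbf M)]$. By equivariance, the left side of (5) equals
$$
p\,\mathbb E\Big[\frac1w-1\Big]=p\,\mathbb E\frac{(w-1)^2}w\ge\frac{p\operatorname{Var}w}{\lambda_{\max}(\mathbf M)}.
$$
On traceless symmetric matrices, the invariant quadratic form $\mathbf B\mapsto\operatorname{Var}\operatorname{Tr}(\mathbf B\mathbf R)$ is a multiple of $\|\mathbf B\|^2$. With $v=\operatorname{Var}R_{11}$ and $v_0=(p-1)/p^2$, this gives
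$$
p\operatorname{Var}w=\|\mathbf M-\mathbf I_p\|^2\,v/v_0 .
$$

Consider $\boldsymbol\Sigma_t=e^{-t/p}\operatorname{diag}(e^t,1,\dots,1)$. By equivariance, the derivative of $\mathbb ET_{11}/p$ at $t=0$ is $\mathbb E[R_{11}(1-R_{11})]=v_0-v$. In the notation of (2), the score of one observation is $\frac\beta2\tau^{2\beta}(u_1^2-1/p)$. Its variance is
$$
v_0\,\frac{p(p+2\beta)}{2(p+2)}\le\frac{pv_0}2 .
$$
The Cauchy–Schwarz inequality gives $(v_0-v)^2\le Npv_0v/2$. Hence $v/v_0\ge2/(Np+4)$, which proves (5). ∎

## References

[1] F. Pascal, L. Bombrun, J.-Y. Tourneret and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions," *IEEE Trans. Signal Process.*, 2013. arXiv:1302.6498.

[2] E. Gómez, M. A. Gómez-Villegas and J. M. Marín, "A multivariate generalization of the power exponential family of distributions," *Commun. Statist. Theory Methods*, 1998.

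[3] T. Zhang, A. Wiesel and M. S. Greco, "Multivariate generalized Gaussian distribution: Convexity and graphical models," *IEEE Trans. Signal Process.*, 2013. arXiv:1304.3206.

[4] N. Ouzir, F. Pascal and J.-C. Pesquet, "Convex parameter estimation of perturbed multivariate generalized Gaussian distributions," arXiv:2312.07479.

[5] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, 1987.

[6] F. Pascal, P. Forster, J.-P. Ovarlez and P. Larzabal, "Performance analysis of covariance matrix estimates in impulsive noise," *IEEE Trans. Signal Process.*, 2008.

[7] E. Raninen and E. Ollila, "Bias adjusted sign covariance matrix," *IEEE Signal Process. Lett.*, 2022.

[8] J. Elmerraji, J. C. Spall and M. Díaz, "High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation," arXiv:2610.02633.

[9] V. Koltchinskii and M. Zhilova, "Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency," *Ann. Statist.*, 2021.

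[10] W. Hoeffding, "Range preserving unbiased estimators in the multinomial case," *J. Amer. Statist. Assoc.*, 1984.

[11] A. Somekh-Baruch, A. Leshem and V. Saligrama, "On the non-existence of unbiased estimators in constrained estimation problems," arXiv:1609.07415.

[12] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[13] J. Bernstein and A. Reznikov, "Analytic continuation of representations and estimates of automorphic forms," *Ann. of Math.*, 1999.

[14] P. McCullagh, "Möbius transformation and Cauchy parameter estimation," *Ann. Statist.*, 1996.

[15] M. Lou, G. Bresler and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717.

[16] M. West, "On scale mixtures of normal distributions," *Biometrika*, 1987.

[17] I. Olkin and J. W. Pratt, "Unbiased estimation of certain correlation coefficients," *Ann. Math. Statist.*, 1958.

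[18] J. T. Kent and D. E. Tyler, "Maximum likelihood estimation for the wrapped Cauchy distribution," *J. Appl. Statist.*, 1988.
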